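\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\title{The price of honest empirical concentration\\ for chains with infinite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
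\begin{document}
\maketitle

\begin{abstract}
The sample mean of a chain with infinite memory and contraction margin $\Delta$ concentrates at scale $1/(\Delta\sqrt n)$. By estimating $\Delta$, Alquier and Doukhan obtained confidence intervals of this length, valid after a sample size that depends on the unknown process. We determine the cost of removing this dependence. Suppose that coverage is required uniformly over the chains with margin at least $\gamma$. On every alphabet with three or more letters, and on the cube, we prove that every confidence interval has length at least of order $1/(\gamma\sqrt n)$, \emph{even when the observations are independent}. Thus no use of the data improves, beyond a constant factor, on simply inserting $\gamma$ in the concentration inequality. The proof constructs chains that amplify noise at a frequency which the statistician cannot locate. The answer changes when the conditional mean is linear in the past. In that case we build an interval, valid for every $n$, whose length is of order $1/\sqrt{\gamma\Delta n}$, and we show that this geometric mean is optimal. In both cases the dependence on the confidence level is also sharp.
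\end{abstract}

\section{Introduction}
A confidence interval is useful when its length can be computed and its coverage can be trusted. For the mean of bounded independent variables, both requirements are easy to meet. For a time series they compete, because the right length depends on the strength of the dependence, and this strength is seldom known.

Consider a stationary chain with infinite memory. Its \emph{contraction margin} $\Delta$ is one minus the total influence of the past on the next observation. \citet{AD} prove a bounded-differences inequality which gives, for the mean, an interval of length proportional to $1/(\Delta\sqrt n)$. They then replace $\Delta$ by an estimator, and asymptotically lose only a factor close to one. The coverage of their empirical interval is guaranteed once $n$ exceeds a threshold that depends on the process. They raise the problem of removing this restriction.

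Some prior information is needed for that. The most natural one is a lower bound $\gamma$ on the margin, which a cautious user will take very small. Call an interval \emph{honest} if its coverage holds uniformly over the chains with margin at least $\gamma$. Inserting $\gamma$ in the concentration inequality gives an honest interval of length about $1/(\gamma\sqrt n)$. The question is whether a long trajectory can correct this pessimism when the true margin is much larger than $\gamma$.

Our main result is that it cannot. As soon as the alphabet has three letters, every honest interval has length at least of order $1/(\gamma\sqrt n)$ on i.i.d.\ data, whose margin is $1$. This holds for every i.i.d.\ law with full support and every nonconstant observable. It applies to all procedures, whether or not they estimate the margin, and it requires only asymptotic honesty.

The obvious obstruction is a memory so long that it looks like a constant within the sample. It turns out to explain only half of the exponent. For chains with a linear conditional mean and arbitrarily long memory, the optimal honest length is of order
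\[
 \frac1{\sqrt{\gamma\Delta n}},
\]
the geometric mean of the prior length and the oracle length. The chains behind our main result therefore have to be nonlinear.

\subsection{Related works}
The concentration inequality of \citet{AD} extends one of \citet{CGT} for countable alphabets. For finite Markov chains, one trajectory is enough to certify fast mixing with a finite-sample guarantee \citep{Hsu,WK}. Lower bounds on the length of intervals for the worst chain of a reversible family are given by \citet{HS}. Our bounds concern the length at the \emph{best} processes of the class.

In econometrics, \citet{Potscher} shows that estimating a long-run variance is an ill-posed problem, and \citet{Muller} shows that its consistent estimators are fragile. \citet{Dou} derives optimal tests in the Gaussian location model under a known bound on persistence. The closest work on contraction margins is that of \citet{HM}, on linear Hawkes processes. There, slow excitation is confounded with the baseline rate, and honest intervals for the branching ratio cannot adapt to the memory tail. We use the same confounding, and a similar treatment of the unobserved past, in Theorem~\ref{thm:linlower}. Our target is the mean rather than the margin, and the linear case shows that these are different problems: an interval for the mean can be shortened without any restriction on the memory tail.

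Several methods are borrowed. Requiring coverage on a large class while measuring length on a smaller one goes back to \citet{Low} and \citet{CL}. Hiding a signal by averaging over its location is the second-moment method of minimax testing \citep{IS}. Diffusion limits for nearly critical feedback are familiar from \citet{JR}. Our interval for linear chains uses a small number of batch means, as in \citet{GI}.

Sections~\ref{sec:setting} and~\ref{sec:objective} give the notation and formulate the problem. Section~\ref{sec:general} treats general chains, and Section~\ref{sec:linear} treats linear ones. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Setting and notation}\label{sec:setting}
Let $(E,\rho)$ be a compact metric space, scaled so that its diameter is at most $1$. Finite alphabets carry the Hamming metric. A \emph{chain} $P$ is a stationary process $(X_t)_{t\in\ZZ}$ with a kernel $u=(u_{-1},u_{-2},\ldots)\mapsto P_u$ that gives the law of $X_t$ given its past. Write $\cF_t=\sigma(X_l:l\le t)$, and let $\mathcal W$ be the Wasserstein distance of order one. For $0<\gamma\le1$, the class $\cP_\gamma$ consists of the chains for which there are $\delta_j\ge0$ with
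\begin{equation}\label{eq:contract}
 \mathcal W(P_u,P_v)\le\sum_{j\ge1}\delta_j\,\rho(u_{-j},v_{-j})\quad\text{for all }u,v,
 \qquad \sum_{j\ge1}\delta_j\le1-\gamma .
\end{equation}
Such a kernel is continuous on a compact space, so it admits a stationary process. This process is unique by contraction.

We fix a $1$-Lipschitz function $f$ and observe $X_1,\ldots,X_n$. The target is $\mu(P)=\EE_Pf(X_0)$. The error level is $\eta\in(0,1/10]$, and
\[
 \ell=\log(1/\eta).
\]
The length of an interval $I$ is $|I|$. We write $\nu(g)=\int g\,{\rm d}\nu$, and $\PP_\nu$ for the law of an i.i.d.\ sequence with marginal $\nu$. The letters $c,C,c_0,C_0,\ldots$ denote positive universal constants.

\section{Prior interval and objective}\label{sec:objective}
We will repeatedly use the following result.

\begin{theorem}[\citealp{AD}, Theorem 3.1]\label{thm:AD}
Let $P\in\cP_\gamma$, and let $F$ satisfy $|F(x)-F(x')|\le\sum_{t\in\ZZ}L_t\,\rho(x_t,x'_t)$ with $\sum_tL_t<\infty$. Then, for every real $z$,
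\[
 \EE\exp\{z[F(X)-\EE F(X)]\}\le\exp\{z^2\|L\|_2^2/(8\gamma^2)\}.
\]
In particular, $\Var F(X)\le\|L\|_2^2/(4\gamma^2)$.
\end{theorem}
The original statement concerns finitely many coordinates, and this version follows by uniform approximation. It shows that the \emph{prior interval}
\begin{equation}\label{eq:prior}
 I_n^{\rm prior}(\eta)=\left[\frac1n\sum_{t=1}^nf(X_t)\pm\frac1\gamma\sqrt{\frac{\log(2/\eta)}{2n}}\right]
\end{equation}
has coverage at least $1-\eta$ on $\cP_\gamma$ for every $n$.

A sequence of intervals $I_n=I_n(X_1,\ldots,X_n)$ is \emph{honest} over a class $\mathcal Q$ if
\begin{equation}\label{eq:honest}
 \limsup_{n\to\infty}\ \sup_{P\in\mathcal Q}\PP_P(\mu(P)\notin I_n)\le\eta .
\end{equation}
Our lower bounds assume only \eqref{eq:honest}, whereas the intervals attaining them are valid for every $n$.

Our objective is to find the smallest expected length of an honest interval, in the worst case over the members of the class that have margin at least $\Delta\ge\gamma$. The table gives the answer for $E=\{0,1,2\}$, $f=\ind_{\{1\}}$ and $\gamma\le1/4$, as $n\to\infty$ and up to universal constants. The linear class $\cL_\gamma$ is defined in Section~\ref{sec:linear}. The first line recalls the length achieved by \citet{AD} under their assumptions.
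\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Coverage requirement & $\sqrt n\times{}$length\\
\midrule
Beyond a process-dependent threshold & $\sqrt\ell/\Delta$\\[3pt]
Honest over $\cL_\gamma$ (Theorems~\ref{thm:linupper} and~\ref{thm:linlower}) & $\min\{\sqrt\ell/\gamma,\ \ell/\sqrt{\gamma\Delta}\}$\\[3pt]
Honest over $\cP_\gamma$ (Theorem~\ref{thm:main} and \eqref{eq:prior}) & $\sqrt\ell/\gamma$\\
\bottomrule
\end{tabular}
\end{center}

\section{The general case}\label{sec:general}
\subsection{Assumptions and examples}
Fix a probability $\nu$ on $E$. We need two ways of perturbing $\nu$ that are both optimal transports for the same potential, but act differently on $f$.

\begin{assumption}\label{ass:branch}
There are a $1$-Lipschitz function $\phi$ and bounded measurable functions $s_0,s_1$ such that, for $i=0,1$,
\[
 \nu(s_i)=0,\qquad \nu(s_i\phi)=\sup_{\zeta\ 1\text{-Lipschitz}}\nu(s_i\zeta)=1,
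\]
and $\beta:=\nu(s_1f)-\nu(s_0f)\ne0$.
\end{assumption}
After subtracting a constant we may suppose that $\nu(\phi)=0$, so that $|\phi|\le1$. We put $\sigma^2=\nu(\phi^2)>0$.

\begin{example}[Finite alphabets]
Let $|E|\ge3$, let $\nu$ have full support, and let $f$ be nonconstant. Choose $x_0,x_1$ with $f(x_0)\ne f(x_1)$, and a third letter $y$. The assumption holds with $\phi=\ind_{\{y\}}$ and $s_i=\ind_{\{y\}}/\nu(y)-\ind_{\{x_i\}}/\nu(x_i)$. Here $\beta=f(x_0)-f(x_1)$ and $\sigma^2=\nu(y)(1-\nu(y))$.
\end{example}

\begin{example}[Cubes]
Let $E$ be a Euclidean cube of any dimension, centered at the origin. Let $\nu$ have a density bounded away from zero, and let $f$ be nonconstant, say with $\partial_1f$ not almost everywhere zero. For at least one of $\phi(x)=x_1$ and $\phi(x)=|x_1|$, the product $\partial_1\phi\,\partial_1f$ is not almost everywhere constant. Hence it has different integrals against two smooth probability densities $q_0,q_1$, compactly supported in the interior of $E$ and away from $\{x_1=0\}$. Define $s_i\,{\rm d}\nu=-\partial_1(q_i\,\partial_1\phi)\,{\rm d}x$. Then $\nu(s_i\zeta)=\int q_i\,\partial_1\phi\,\partial_1\zeta\,{\rm d}x$ for Lipschitz $\zeta$, and the assumption follows.
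\end{example}

On two letters the assumption fails, since it forces $s_0=s_1$.

\subsection{Lower bound}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:branch}, let $0<\gamma\le1/4$ and let $(I_n)$ be honest over $\cP_\gamma$. Then
\begin{equation}\label{eq:main}
 \liminf_{n\to\infty}\ \PP_\nu\left(|I_n|\ge\frac{c\,\sigma|\beta|}{\gamma}\sqrt{\frac{\log(1/\eta)}n}\right)\ge1-\eta-\sqrt\eta .
\end{equation}
It suffices to assume honesty over those chains of $\cP_\gamma$ that satisfy $1/2\le{\rm d}P_u/{\rm d}\nu\le3/2$ for every $u$ and whose coefficients decay geometrically, at a rate depending on the chain.
\end{theorem}

The bound matches \eqref{eq:prior} in $n$, $\gamma$ and $\eta$. Suppose, for instance, that a statistic $\underline\Delta_n$ yields an honest interval when it is substituted for $\gamma$ in \eqref{eq:prior}. Then, on i.i.d.\ data, $\underline\Delta_n\le C\gamma/(\sigma|\beta|)$ with the probability in \eqref{eq:main}, although the true margin is $1$.

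On a finite alphabet, the statistic of \citet{AD} with safety factor $1+\kappa$ converges to $1/(1+\kappa)$ under $\PP_\nu$. Hence their threshold cannot be bounded in terms of the margin and the smallest transition probability. Theorem~\ref{thm:main} shows more: any procedure whose threshold admits such a bound loses the whole factor $1/\gamma$. On the cube, our statement refers to the Wasserstein margin in \eqref{eq:contract}, and not to the smaller margin that they define through derivatives of the density.

\subsection{Construction}\label{sec:construction}
Let $M=\lceil1/\gamma\rceil$, and let $\cK$ be the set of odd integers in $[-M,M]$. Put
\begin{equation}\label{eq:chi}
 \alpha_k=(1-2\gamma)\binom{2M}{M+k}\Big/\binom{2M}{M},\qquad
 \chi(\vartheta)=\sum_{k\in\cK}\alpha_ke^{\ii k\vartheta}.
\end{equation}
Let $\psi$ be the projection of $\mathbb R$ onto $[-b,b]$, where $b=1/(2\max_i\|s_i\|_\infty)$. Given a threshold $\theta\in(0,b)$, split it as $\psi=\psi_0+\psi_1$, with $\psi_0=\min(\psi,\theta)$ and $\psi_1=(\psi-\theta)_+$. For a frequency $\omega$ and a rate $\lambda\in(0,1)$, define the chain $P^\omega$ by
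\begin{equation}\label{eq:kernel}
 V(u)=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}\chi(j\omega)\phi(u_{-j}),\qquad
 \frac{{\rm d}P_u^\omega}{{\rm d}\nu}=1+\psi_0(V(u))s_0+\psi_1(V(u))s_1 .
\end{equation}

Here is the idea of the proof. The filter $V$ has gain $1-O(\gamma)$ at frequency $\omega$, and almost no gain at frequency zero. With $\lambda$ of order $1/(\gamma n)$, the feedback amplifies noise into an oscillation of amplitude $1/(\gamma\sqrt n)$, whose envelope varies on the time scale $n$.

When $V$ exceeds $\theta$, the excess is sent along $s_1$ instead of $s_0$. This moves the mean of $f$. Since both directions are optimal for $\phi$, the switch neither damps the oscillation nor uses any of the margin.

Finally, $V$ stays below $\theta$ during the whole sample with a probability that does not depend on $\gamma$. The only trace of dependence is then the oscillation itself, and it becomes undetectable when $\omega$ is drawn from a large set.

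\section{The linear case}\label{sec:linear}
\subsection{Assumptions and examples}
Let $\cL_\gamma$ be the set of $P\in\cP_\gamma$ such that, for some real coefficients,
\begin{equation}\label{eq:linear}
 P_u(f)=a_0+\sum_{j\ge1}a_jf(u_{-j}),\qquad\sum_{j\ge1}|a_j|\le1-\gamma .
\end{equation}
We assume no rate of decay for $(a_j)$, and no lower bound on transition probabilities or conditional variances.

\begin{example}[Copying chains]
Let $a_j\ge0$ with $\sum_{j\ge1}a_j\le1-\gamma$. With probability $a_j$, set $X_t=X_{t-j}$; with the remaining probability, draw $X_t$ from a fixed law. This is Example~4.2 of \citet{AD}. It belongs to $\cL_\gamma$ for every $f$. We write $\cC_\gamma$ for the set of these chains on $\{0,1\}$, with $f(x)=x$.
\end{example}

\subsection{Interval and a finite-sample bound}
Put $K=\lceil\log(6/\eta)\rceil$ and $m=\lfloor n/(K+1)\rfloor$. Let $C_0$ be a sufficiently large universal constant. If $m<C_0K\gamma^{-6}$, set $\widehat I_n=I_n^{\rm prior}(\eta)$. Otherwise, let $\widetilde f$ be the average of $f$ over the first $(K+1)m$ observations, and define
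\[
 S_i=\frac1{\sqrt m}\sum_{t=im+1}^{(i+1)m}f(X_t)\quad(0\le i\le K),\qquad
 \widehat R=\left[\frac1K\sum_{i=1}^K(S_i-S_{i-1})^2\right]^{1/2},
\]
\begin{equation}\label{eq:interval}
 \widehat I_n=I_n^{\rm prior}(\eta/3)\cap\left[\widetilde f\pm4\sqrt{\frac{K(1+\widehat R)}{\gamma m}}\right].
\end{equation}

\begin{theorem}\label{thm:linupper}
For every $n$ and every $P\in\cL_\gamma$, we have $\PP_P(\mu(P)\in\widehat I_n)\ge1-\eta$. If $n\ge C\ell^2\gamma^{-6}$, then for every $\Delta\in[\gamma,1]$,
\[
 \sup_{P\in\cL_\Delta}\EE_P|\widehat I_n|\le\frac C{\sqrt n}\min\left\{\frac{\sqrt\ell}\gamma,\ \frac\ell{\sqrt{\gamma\Delta}}\right\}.
\]
\end{theorem}
The statistic $\widehat R$ measures the amplification of noise within one block. Lemma~\ref{lem:energy} shows that this observable amplification, together with $\gamma$, also controls the contribution of the unobserved past.

\subsection{Optimality}
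\begin{theorem}\label{thm:linlower}
Let $0<\gamma\le1/2$ and $\gamma\le\Delta\le1$. If $(I_n)$ is honest over $\cC_\gamma$, then
\[
 \liminf_{n\to\infty}\ \sqrt n\sup_{P\in\cC_\Delta}\EE_P|I_n|\ge c\min\left\{\frac{\sqrt\ell}\gamma,\ \frac\ell{\sqrt{\gamma\Delta}}\right\}.
\]
\end{theorem}
By restricting to two points, the bound extends to $\cL_\gamma$ on any $E$, with a factor $\max f-\min f$. Thus the gain over the prior interval disappears when $\ell$ reaches $\Delta/\gamma$. At high confidence, even the constant in \eqref{eq:prior} cannot be improved, and this is already true on fair coin tosses.

\begin{theorem}\label{thm:constant}
For $\gamma,\kappa\in(0,1)$, there is $\eta_0(\gamma,\kappa)>0$ with the following property. If $\eta\le\eta_0$, if $(I_n)$ is honest over $\cC_\gamma$, and if $\nu$ is uniform on $\{0,1\}$, then
\[
 \liminf_{n\to\infty}\ \PP_\nu\left(|I_n|\ge\frac{1-\kappa}{\gamma}\sqrt{\frac{2\ell}n}\right)\ge1-\kappa .
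\]
\end{theorem}

\section{Conclusion}
The process-dependent threshold in empirical concentration is what makes the oracle length possible. If it must be uniform over $\cP_\gamma$, the prior interval is optimal up to a constant, even for independent data. Under linearity, exactly the square root of the ratio $\Delta/\gamma$ can be recovered at a fixed confidence level.

Two questions remain. On two letters and at a fixed level, we do not know whether nonlinear chains are harder than linear ones. Also, Theorem~\ref{thm:main} lets $n\to\infty$ with $\gamma$ fixed, and its proof uses a number of frequencies exponential in $\ell/\gamma^2$. It does not cover margins that decrease like a power of $n$.

\section{Proofs}\label{sec:proofs}
In the lower bounds, $n\to\infty$ with the other parameters fixed, and the constants in $O(\cdot)$ may depend on these parameters.

\subsection{Martingale tools}
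Let $(\zeta_t)$ be a finite martingale difference sequence, and let $Q$ be the sum of its conditional variances. With $\Phi$ the standard normal distribution function, \citet{Haeusler} gives
\begin{equation}\label{eq:BE}
 \sup_x\Bigl|\PP\Bigl(\sum_t\zeta_t\le x\Bigr)-\Phi(x)\Bigr|\le C\Bigl(\sum_t\EE\zeta_t^4+\EE(Q-1)^2\Bigr)^{1/5}.
\end{equation}
If $|\zeta_t|\le B$, the inequality of \citet{Freedman} gives, for $v,x>0$,
\begin{equation}\label{eq:freedman}
 \PP\Bigl(\Bigl|\sum_t\zeta_t\Bigr|>\sqrt{2vx}+Bx,\ Q\le v\Bigr)\le2e^{-x}.
\end{equation}
If $|\zeta_t|\le h_t$ with $h$ deterministic, the Azuma--Hoeffding inequality gives $\EE|\sum_t\zeta_t|^4\le C\|h\|_2^4$. The last two facts extend to uniformly convergent series by truncation.

\begin{lemma}\label{lem:qv}
Let $P\in\cP_\gamma$, let $\phi$ be $1$-Lipschitz, and put $\xi_t=\phi(X_t)-\EE[\phi(X_t)\mid\cF_{t-1}]$. For a real sequence $h\in\ell^1(\ZZ)$, let $Q(h)=\sum_th_t^2\,\EE[\xi_t^2\mid\cF_{t-1}]$. Then
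\begin{equation}\label{eq:qv}
 \EE e^{z[Q(h)-\EE Q(h)]}\le e^{z^2\tau^2/2}\quad\text{for all real }z,\qquad\tau=\|h\|_\infty\|h\|_2/\gamma .
\end{equation}
If $P\in\cP_\gamma$ and $h$ vary so that $\|h\|_2=O(1)$, $\|h\|_\infty\to0$ and $\|h\|_2^2\,\EE\xi_0^2\to v$, then $\sum_th_t\xi_t$ converges in law to $\mathcal N(0,v)$.
\end{lemma}
\begin{proof}
The function $(\phi-P_{u'}(\phi))^2$ is $2$-Lipschitz. Therefore
\[
 \Var_{P_u}(\phi)\le P_u\bigl[(\phi-P_{u'}(\phi))^2\bigr]\le\Var_{P_{u'}}(\phi)+2\mathcal W(P_u,P_{u'}).
\]
So $Q(h)$ satisfies the hypothesis of Theorem~\ref{thm:AD} with $L_t=2\sum_j\delta_jh_{t+j}^2$. Young's inequality gives $\|L\|_2\le2\|h\|_\infty\|h\|_2$, which proves \eqref{eq:qv}. In particular, $\Var Q(h)\le\tau^2$. For $v>0$, the convergence follows by truncating $h$ and applying \eqref{eq:BE}. For $v=0$, it follows from Chebyshev's inequality.
\end{proof}

\subsection{Proofs of Section~\ref{sec:general} (the general case)}
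We use three lemmas. The first studies a Gaussian field, with bounds that do not depend on $\gamma$. The second identifies this field as the limit of the chain \eqref{eq:kernel}. The third shows that different frequencies give asymptotically uncorrelated likelihoods.

We first record some properties of \eqref{eq:chi}. The de la Vall\'ee Poussin kernel $F(\vartheta)=\binom{2M}M^{-1}(2\cos(\vartheta/2))^{2M}$ is nonnegative with mean one, and $\chi(\vartheta)=(1-2\gamma)[F(\vartheta)-F(\vartheta+\pi)]/2$. Moreover, $\alpha_k=(1-2\gamma)\prod_{i=1}^{|k|}\bigl(1-\frac{2i-1}{M+i}\bigr)$. Hence
\begin{equation}\label{eq:alpha}
 \frac1{2\pi}\int_0^{2\pi}|\chi|\le1-2\gamma,\qquad\alpha_1\ge1-3\gamma\ge\frac14,\qquad0<\alpha_k\le e^{-k^2/(2M)} .
\end{equation}
Put $d_k=(1-\alpha_k)/\gamma$. For positive $k\in\cK$, take independent standard complex Brownian motions $B_k$, with $\EE|B_k(1)|^2=1$, and set $B_{-k}=\overline{B_k}$. Define
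\[
 Z_k(\tau)=\int_{-\infty}^\tau e^{-d_k(\tau-\tau')}\,{\rm d}B_k(\tau'),\qquad
 U(\tau,\vartheta)=\sum_{k\in\cK}\alpha_ke^{\ii k\vartheta}Z_k(\tau).
\]
The field $U$ is real, centered, continuous and stationary.

\begin{lemma}\label{lem:field}
There are universal constants $T,c_0>0$ such that, for every $\gamma\le1/4$ and every integer $N\ge1$,
\[
 \PP\Bigl(\sup_{[0,N]\times[0,2\pi]}|U|\le T\Bigr)\ge2^{-N},\qquad\EE\,(U(0,0)-2T)_+\ge c_0 .
\]
\end{lemma}
\begin{proof}
The covariance of $U$ at displacement $(\tau,\vartheta)$ is $\sum_kw_k\cos(k\vartheta)e^{-d_k|\tau|}$, where $w_k=\alpha_k^2/(2d_k)$. We have $w_kd_k\le1/2$ and, by \eqref{eq:alpha},
\[
 w_k\le\frac\gamma2\,\frac{\alpha_k}{1-\alpha_k}\le\frac{\gamma}{2(e^{k^2/(2M)}-1)}\le\frac{\gamma M}{k^2}\le\frac2{k^2}.
\]
Thus $\Var U(0,0)\le C$, and
\[
 \EE[U(\tau,\vartheta)-U(0,0)]^2\le2\sum_{k\in\cK}\min\{4k^{-2},\vartheta^2+|\tau|\}\le C(\vartheta^2+|\tau|)^{1/2}.
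\]
In the $L^2$ metric of the field, $[0,1]\times[0,2\pi]$ can therefore be covered by $1+Cx^{-6}$ balls of radius $x$. The entropy bound of \citet{Dudley} shows that the expected supremum of $|U|$ on this set is at most a universal constant, which we call $T/2$.

By Markov's inequality and stationarity, each event $\{\sup_{[i,i+1]\times[0,2\pi]}|U|\le T\}$ has probability at least $1/2$. Closed symmetric convex sets are positively correlated under any centered Gaussian measure \citep{Royen}. Applying this on finite grids and passing to the limit gives the first claim. The second follows from $\Var U(0,0)\ge2w_1=\alpha_1^2/d_1\ge1/48$.
\end{proof}

We now choose the parameters of \eqref{eq:kernel}:
\begin{equation}\label{eq:parameters}
 N=\left\lfloor\tfrac12\log_2(1/\eta)\right\rfloor,\qquad\lambda=\frac N{\gamma n},\qquad
 \varepsilon_n=\frac{\sigma}{\gamma}\sqrt{\frac Nn},\qquad\theta=2T\varepsilon_n .
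\end{equation}
Note that $N\ge\max(1,\ell/3)$, and that $\lambda<1$ and $\theta<b$ for large $n$. Write $V_t=V(X_{t-1},X_{t-2},\ldots)$. Then
\begin{equation}\label{eq:modes}
 V_t=\sum_{k\in\cK}\alpha_ke^{\ii k\omega t}W_k(t),\qquad
 W_k(t)=\lambda\sum_{l<t}(1-\lambda)^{t-1-l}e^{-\ii k\omega l}\phi(X_l).
\end{equation}
On every trajectory, $|W_k(t)|\le1$ and $|W_k(t+1)-W_k(t)|\le2\lambda$. We interpolate $W_k$ linearly between integers.

\begin{lemma}\label{lem:limit}
Suppose that $\omega/(2\pi)$ is irrational.
\begin{enumerate}
\item[(a)] For large $n$, $P^\omega\in\cP_\gamma$, its coefficients decay geometrically, and its density takes values in $[1/2,3/2]$.
\item[(b)] Under $P^\omega$, the process $(W_k(n\tau/N)/\varepsilon_n)_{k\in\cK}$, $\tau\in[0,N]$, converges in law to $(Z_k)_{k\in\cK}$ for the uniform topology. Also, $\EE|W_k(1)|^2=O(1/n)$.
\item[(c)] For large $n$, $|\mu(P^\omega)-\nu(f)|\ge c_0|\beta|\varepsilon_n/2$.
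\end{enumerate}
\end{lemma}
\begin{proof}
\textit{(a)} The density bound follows from $|\psi_0|+|\psi_1|=|\psi|\le b$. Both $\psi_0$ and $\psi_1$ are nondecreasing. By Kantorovich duality and Assumption~\ref{ass:branch},
\[
 \mathcal W(P_u^\omega,P_v^\omega)\le\sum_{i=0}^1|\psi_i(V(u))-\psi_i(V(v))|=|\psi(V(u))-\psi(V(v))|\le|V(u)-V(v)|.
\]
We may thus take $\delta_j=|a_j|$, where $a_j=\lambda(1-\lambda)^{j-1}\chi(j\omega)$. The sequence $(j\omega)$ is equidistributed modulo $2\pi$, and Ces\`aro convergence implies Abel convergence. So $\sum_j|a_j|\to(2\pi)^{-1}\int_0^{2\pi}|\chi|\le1-2\gamma$.

\textit{(b)} Since $P_u^\omega(\phi)=\psi(V(u))$, we can write
\[
 \phi(X_t)=V_t+e_t+\xi_t,\qquad e_t=\psi(V_t)-V_t,
\]
with $\xi_t$ as in Lemma~\ref{lem:qv}. Summing geometric series gives $\sum_ja_j=O(1/n)$ and $\sum_ja_j^2=O(1/n)$. Also, $|e_t|\le\ind_{\{|V_t|>b\}}$. Theorem~\ref{thm:AD} then yields
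\begin{equation}\label{eq:small}
 \EE V_0=O(1/n),\qquad\EE V_0^2=O(1/n),\qquad\EE|e_0|=O(n^{-2}),
\end{equation}
the last quantity being in fact exponentially small. It follows from \eqref{eq:kernel} that $\EE\xi_0^2\to\sigma^2$.

Put $q_k=1-\lambda(1-\alpha_k)=1-d_kN/n$. By \eqref{eq:modes},
\[
 W_k(t+1)=q_kW_k(t)+\lambda e^{-\ii k\omega t}(\xi_t+e_t)+\lambda\sum_{k'\ne k}\alpha_{k'}e^{\ii(k'-k)\omega t}W_{k'}(t).
\]
Solving this recursion expresses $W_k(t)$ as the sum of
\[
 \widetilde W_k(t)=\lambda\sum_{l<t}q_k^{t-1-l}e^{-\ii k\omega l}\xi_l
\]
and two remainders. The remainder containing $(e_l)$ is bounded and has $L^1$ norm $O(n^{-2})$. Its maximum over $0\le t\le n$ thus has expectation $O(1/n)$. The other remainder is a finite combination of sums
\[
 \sum_{l<t}e^{\ii(k'-k)\omega l}y_l,\qquad y_l=\lambda q_k^{t-1-l}W_{k'}(l).
\]
Here $|y_l|\le\lambda$, and the total variation of $(y_l)_{l<t}$ is at most $\lambda+2\lambda^2/(1-q_k)=O(1/n)$. The partial sums of $e^{\ii(k'-k)\omega l}$ are bounded. Summation by parts shows that this remainder is $O(1/n)$, uniformly in $t$ and in the trajectory.

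It remains to study $\widetilde W_k$. Since $\lambda/\varepsilon_n=\sigma^{-1}\sqrt{N/n}$, geometric sums give
\[
 \varepsilon_n^{-2}\,\EE\Bigl[\widetilde W_k(\lfloor n\tau/N\rfloor)\overline{\widetilde W_{k'}(\lfloor n\tau'/N\rfloor)}\Bigr]\longrightarrow\ind_{\{k=k'\}}\frac{e^{-d_k|\tau-\tau'|}}{2d_k}\qquad(k,k'\in\cK).
\]
These are the covariances of $(Z_k)$. Lemma~\ref{lem:qv} and the Cram\'er--Wold device give convergence of the finite-dimensional laws. The coefficients of $[\widetilde W_k(t)-\widetilde W_k(t')]/\varepsilon_n$ have squared $\ell^2$ norm $O(|t-t'|/n)$, so its fourth moment is $O(|t-t'|^2/n^2)$. Kolmogorov's criterion gives tightness. The second-moment bound follows from the same decomposition.

\textit{(c)} From \eqref{eq:kernel},
\[
 \mu(P^\omega)-\nu(f)=\nu(s_0f)\,\EE\psi(V_0)+\beta\,\EE\psi_1(V_0).
\]
The first term is $O(1/n)$ by \eqref{eq:small}. By (b), $\psi_1(V_0)/\varepsilon_n$ converges in law to $(U(0,0)-2T)_+$. Fatou's lemma and Lemma~\ref{lem:field} give $\liminf_n\EE\psi_1(V_0)/\varepsilon_n\ge c_0$.
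\end{proof}

Fix a continuous function $G:[0,\infty)\to[0,1]$ equal to $1$ on $[0,T]$ and to $0$ on $[2T,\infty)$. Define the following functions of a trajectory:
\[
 S=\frac1{\varepsilon_n}\max_{1\le t\le n}\ \sup_\vartheta\Bigl|\sum_{k\in\cK}\alpha_ke^{\ii k\vartheta}W_k(t)\Bigr|,\qquad
 \Lambda=G(S)\prod_{t=1}^n\bigl(1+V_ts_0(X_t)\bigr).
\]
Choose $\omega_1,\ldots,\omega_J$ such that $2\pi,\omega_1,\ldots,\omega_J$ are linearly independent over $\mathbb Q$. On an auxiliary probability space, with expectation $\EE_*$, take an i.i.d.\ sample $X_1,\ldots,X_n$ from $\nu$. Independently, take $J$ independent pasts indexed by $t\le0$, the $p$th one being drawn from $P^{\omega_p}$. Let $\Lambda_p$ be the value of $\Lambda$ at frequency $\omega_p$, computed from the $p$th past followed by the common sample.

When $G(S)>0$, we have $|V_t|\le\theta$ for $1\le t\le n$. The factors in $\Lambda_p$ are then exactly the transition densities \eqref{eq:kernel}. Thus, for every event $A$ depending on the sample,
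\begin{equation}\label{eq:change}
 \EE_*[\Lambda_p\ind_A]=\EE_{P^{\omega_p}}[G(S)\ind_A]\le\PP_{P^{\omega_p}}(A),\qquad\liminf_n\EE_*\Lambda_p\ge2^{-N}.
\end{equation}
The last bound uses Lemmas~\ref{lem:field} and~\ref{lem:limit}(b). Moreover, $\Lambda_p$ is at most the product obtained by projecting each $V_t$ onto $[-\theta,\theta]$. Since $\nu(s_0)=0$, successive conditioning gives
\begin{equation}\label{eq:fourth}
 \EE_*\Lambda_p^4\le(1+C\theta^2\|s_0\|_\infty^2)^n\le H^4,
\end{equation}
where $H<\infty$ depends neither on $n$ nor on the frequencies, because $n\theta^2$ is constant.

\begin{lemma}\label{lem:decor}
For $p\ne p'$, $\Cov_*(\Lambda_p,\Lambda_{p'})\to0$.
\end{lemma}
\begin{proof}
Cut $\{1,\ldots,n\}$ into $D$ consecutive blocks $\mathcal B_1,\ldots,\mathcal B_D$, of equal length up to rounding. Let $\mathbf v_p$ be the vector formed by the variables $\sqrt n\,W_k(1)$ of the $p$th past and by the sums
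\[
 \frac1{\sqrt n}\sum_{t\in\mathcal B_i}e^{-\ii k\omega_pt}g(X_t),\qquad k\in\cK,\quad i\le D,\quad g\in\{\phi,s_0\}.
\]
For fixed $D$, the pair $(\mathbf v_p,\mathbf v_{p'})$ converges in law to a pair of independent vectors. Indeed, the initial values converge by Lemma~\ref{lem:limit}(b), and they are independent of each other and of the sample. The sums satisfy Lindeberg's theorem. Their cross-covariances tend to zero, since $k\omega_p-k'\omega_{p'}\notin2\pi\ZZ$ for all $k,k'\in\cK$.

We next approximate $\Lambda_p$ by a function of $\mathbf v_p$, dropping the index $p$. For $t\in\mathcal B_i$, put
\[
 W_k^\circ(t)=e^{-Ni/(\gamma D)}W_k(1)+\lambda\sum_{i'<i}e^{-N(i-i')/(\gamma D)}\sum_{l\in\mathcal B_{i'}}e^{-\ii k\omega l}\phi(X_l).
\]
This process is predictable and constant on each block. The values of $\sqrt n\,W_k^\circ$ are linear functions of $\mathbf v$ that do not depend on $n$. We claim that
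\begin{equation}\label{eq:blocks}
 \limsup_n\ n\,\EE_*\max_{1\le t\le n}|W_k(t)-W_k^\circ(t)|^2=O(D^{-1/2}).
\end{equation}
To see this, let $t_i$ be the first index of $\mathcal B_i$. Comparing the exponential weights gives $n\EE_*|W_k(t_i)-W_k^\circ(t_i)|^2=O(D^{-2})$ for large $n$. For $t\in\mathcal B_i$,
\[
 W_k(t)=(1-\lambda)^{t-t_i}\Bigl[W_k(t_i)+\lambda\sum_{t_i\le l<t}(1-\lambda)^{t_i-1-l}e^{-\ii k\omega l}\phi(X_l)\Bigr].
\]
The first factor is $1-O(1/D)$, and $n\EE_*|W_k(t_i)|^2=O(1)$. By Doob's inequality, the maximum over the block of the second term in brackets has fourth moment $O(n^{-2}D^{-2})$. Summing over the $D$ blocks proves \eqref{eq:blocks}.

Define $V_t^\circ$ and $S^\circ$ by replacing $W_k$ with $W_k^\circ$. On $\{G(S)>0\}$ we have $|V_t|\le\theta=O(n^{-1/2})$. Taylor's formula, with Chebyshev's inequality for the centered quadratic terms, gives
\[
 \Lambda=G(S)\exp\Bigl\{\sum_{t=1}^nV_ts_0(X_t)-\frac{\nu(s_0^2)}2\sum_{t=1}^nV_t^2+o_{\PP}(1)\Bigr\}.
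\]
Both sums are bounded in probability. By \eqref{eq:blocks}, replacing $(S,V)$ with $(S^\circ,V^\circ)$ creates an error that tends to zero in probability, as $n\to\infty$ and then $D\to\infty$. For the first sum this is the martingale isometry, and for the second it is the Cauchy--Schwarz inequality.

Now $S^\circ$ is a fixed continuous function of $\mathbf v$, and $\sum_tV_t^\circ s_0(X_t)$ is a fixed quadratic function of $\mathbf v$. By orthogonality of the harmonics,
\[
 \sum_{t=1}^n(V_t^\circ)^2=\frac1D\sum_{i\le D}\sum_{k\in\cK}\alpha_k^2\,|\sqrt n\,W_k^\circ(t_i)|^2+o_{\PP}(1).
\]
Hence there are continuous functions $\Psi_D\ge0$, independent of $n$, such that $\Lambda_p-\Psi_D(\mathbf v_p)\to0$ in probability in the same iterated limit. The asymptotic independence of $\mathbf v_p$ and $\mathbf v_{p'}$ gives $\Cov_*(\min(\Lambda_p,x),\min(\Lambda_{p'},x))\to0$ for each $x>0$. The bound \eqref{eq:fourth} allows us to remove the truncation.
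\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the event
\[
 A_n=\{\nu(f)\in I_n,\ |I_n|<c_0|\beta|\varepsilon_n/2\}.
\]
By Lemma~\ref{lem:limit}(c), on $A_n$ the interval misses $\mu(P^{\omega_p})$ for every $p\le J$, once $n$ is large. Honesty and Lemma~\ref{lem:limit}(a) give $\PP_{P^{\omega_p}}(A_n)\le\eta+o(1)$.

Put $\overline\Lambda=J^{-1}\sum_p\Lambda_p$. By \eqref{eq:fourth} and Lemma~\ref{lem:decor}, $\limsup_n\Var_*\overline\Lambda\le H^2/J$. Therefore \eqref{eq:change} yields
\[
 \eta+o(1)\ge\EE_*[\overline\Lambda\ind_{A_n}]\ge2^{-N}\PP_\nu(A_n)-\frac H{\sqrt J}-o(1).
\]
Letting $n\to\infty$ and then $J\to\infty$, we obtain $\limsup_n\PP_\nu(A_n)\le2^N\eta\le\sqrt\eta$. Honesty at the i.i.d.\ chain also gives $\limsup_n\PP_\nu(\nu(f)\notin I_n)\le\eta$. Since $N\ge\ell/3$, this proves \eqref{eq:main} with $c=c_0/(2\sqrt3)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:linear} (the linear case)}
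The geometric mean comes from the following inequality. Here $a=(a_j)_{j\ge1}$ is extended by zero to $j\le0$.

\begin{lemma}\label{lem:energy}
Suppose that $\|a\|_1\le1-\gamma$. Put $r=\sum_{k\ge0}a^{*k}$ and $g=r*\ind_{\{0,\ldots,m-1\}}$. Then $\|g\|_\infty\le1/\gamma$, $\|g\|_2\le\sqrt m/\gamma$, and
\begin{equation}\label{eq:energy}
 \frac1m\sum_{k\ge0}g_k^2\le\frac1\gamma\Bigl(\frac1m\sum_{k=0}^{m-1}g_k^2\Bigr)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The first two bounds follow from $\|r\|_1\le1/\gamma$. Next, $g=\ind_{\{0,\ldots,m-1\}}+a*g$. Taking the scalar product with $g$ and using Young's inequality gives $\|g\|_2^2\le\sum_{k<m}g_k+(1-\gamma)\|g\|_2^2$. Rearrange and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linupper}]
We may assume that $m\ge C_0K\gamma^{-6}$. This holds when $n\ge C\ell^2\gamma^{-6}$, and otherwise the coverage follows from Theorem~\ref{thm:AD}.

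For $P\in\cL_\Delta$, Theorem~\ref{thm:AD} gives $\EE\widehat R^2\le1/(2\Delta^2)$. Hence $\EE(1+\widehat R)^{1/2}\le\sqrt{2/\Delta}$. As $K\le C\ell$ and $m\ge n/(2K+2)$, the bound on the length follows.

We turn to coverage. Let $P\in\cL_\gamma$, write $\mu=\mu(P)$, and define $\xi_t$ as in Lemma~\ref{lem:qv} with $\phi=f$. Then $|\xi_t|\le1$ and $v_0:=\EE\xi_0^2\le1/4$. Inverting \eqref{eq:linear} gives $f(X_t)-\mu=(r*\xi)_t$, so that
\begin{equation}\label{eq:ma}
 S_i-\sqrt m\,\mu=\frac1{\sqrt m}\sum_{k\ge0}g_k\,\xi_{(i+1)m-k}.
\end{equation}
Let $R^2=v_0m^{-1}\sum_{k<m}g_k^2$. This is the variance of the part of $S_i$ created within its own block.

\medskip\noindent
\textit{Step 1: $R\le5(1+\widehat R)$ with high probability.} We may suppose that $R\ge5$. For $1\le i\le K$, write $S_i-S_{i-1}=M_i+z_i$, where $M_i$ consists of the terms $k<m$ in \eqref{eq:ma}, and $z_i$ is $\cF_{im}$-measurable. Let $Q_i$ be the sum of the conditional variances in $M_i$. Then $\EE Q_i=R^2$, and \eqref{eq:qv} holds for $Q_i$ with $\tau^2=1/(\gamma^6m)$. This implies $\EE\exp\{(Q_i-R^2)^2/(4\tau^2)\}\le2$.

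For a small universal $c_1$, let
\[
 \Omega_i=\bigl\{\EE[(Q_i-R^2)^2\mid\cF_{im}]\le c_1\bigr\}.
\]
The inequalities of Jensen and Markov give $\PP(\Omega_i^c)\le2e^{-c_1\gamma^6m/4}$. Apply \eqref{eq:BE} to $M_i/R$, conditionally on $\cF_{im}$. On $\Omega_i$, its right-hand side is at most $C(\gamma^{-4}m^{-1}+c_1)^{1/5}$. This is at most $1/100$ when $c_1$ is small and $C_0$ is large.

For every $z$, the function $x\mapsto e^{-12(x+z)^2}$ has total variation $2$ and standard Gaussian mean at most $1/5$. Hence
\[
 \ind_{\Omega_i}\,\EE\bigl[e^{-12(S_i-S_{i-1})^2/R^2}\mid\cF_{im}\bigr]\le0.22 .
\]
Successive conditioning and Markov's inequality give
\[
 \PP(\widehat R\le R/5)\le(0.22\,e^{12/25})^K+2Ke^{-c_1\gamma^6m/4}\le e^{-K}+2Ke^{-c_1\gamma^6m/4}.
\]

\medskip\noindent
\textit{Step 2: deviation of the mean.} By \eqref{eq:ma}, $\sqrt m(\widetilde f-\mu)=\sum_th_t\xi_t$, where $h$ is an average of reflected translates of $g/\sqrt m$. Lemma~\ref{lem:energy} gives
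\[
 \|h\|_\infty\le\frac1{\gamma\sqrt m},\qquad\|h\|_2\le\frac1\gamma,\qquad
 \EE Q(h)\le\frac{v_0\|g\|_2^2}m\le\frac{\sqrt{v_0}\,R}\gamma\le\frac R{2\gamma}.
\]
By \eqref{eq:qv}, $Q(h)\le R/(2\gamma)+1$ except with probability $e^{-\gamma^6m/2}$. By \eqref{eq:freedman}, outside a further event of probability $2e^{-K}$,
\[
 \sqrt m\,|\widetilde f-\mu|\le\sqrt{K(R/\gamma+2)}+\frac K{\gamma\sqrt m}.
\]
The last term is at most $\sqrt K$. When $R\le5(1+\widehat R)$, the right-hand side is thus at most $(\sqrt7+1)[K(1+\widehat R)/\gamma]^{1/2}$, and $\sqrt7+1<4$.

For $C_0$ large enough, $2Ke^{-c_1\gamma^6m/4}+e^{-\gamma^6m/2}\le e^{-K}$. The total probability of error in \eqref{eq:interval} is then at most $\eta/3+4e^{-K}\le\eta$.
\end{proof}

For the two remaining proofs, put $Y_t=2X_t-1\in\{-1,1\}$. A binary kernel is specified by the conditional mean of $Y_t$. For a rate $\lambda$, write
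\[
 w_j=\lambda(1-\lambda)^{j-1}\quad(j\ge1),\qquad W_t=(w*Y)_t .
\]
Note that $\|w\|_2^2\le\lambda$ and $|W_{t+1}-W_t|\le2\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:linlower}]
Replacing $\Delta$ by $\max(\Delta,2\gamma)$ can only shrink $\cC_\Delta$, and changes the claimed bound by a bounded factor. So we assume that $\Delta\ge2\gamma$. For a small universal $c_2$, set
\[
 z=c_2\sqrt\ell,\qquad N=c_2\min\{\ell,\Delta/\gamma\},\qquad\lambda=N/n,\qquad L=\lfloor n^{1/4}\rfloor,
\]
and let $A_t=L^{-1}\sum_{j=1}^LY_{t-j}$. Consider $P\in\cC_\gamma$ and $Q_y\in\cC_\Delta$, with respective conditional means
\[
 b_t=(1-\Delta)A_t+(\Delta-\gamma)W_t,\qquad b_t^y=(1-\Delta)A_t+\Delta y .
\]
We have $\mu(P)=1/2$ and $\mu(Q_y)=(1+y)/2$. By stationarity, we may place the observations at times $n+1,\ldots,2n$.

\medskip\noindent
\textit{Step 1: the law of $W_1$ under $P$.} Write $Y=b+\xi$ and convolve with $w$. Since $(w*A)_t=L^{-1}\sum_{j\le L}W_{t-j}=W_t+O(n^{-3/4})$, we obtain
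\[
 W=(1-\gamma/\Delta)\,w*W+\Delta^{-1}w*\xi+O(n^{-3/4}),
\]
uniformly in time. Inverting this convolution gives
\[
 W_t=\frac\lambda\Delta\sum_{j\ge1}\Bigl(1-\frac{\lambda\gamma}\Delta\Bigr)^{j-1}\xi_{t-j}+O(n^{-3/4}).
\]
By Theorem~\ref{thm:AD}, $\EE\xi_0^2=1-\EE b_0^2\to1$. Lemma~\ref{lem:qv} then shows that $\sqrt n\,W_1/\varsigma$ converges in law to a standard normal variable $Z$, where $\varsigma^2=N/(2\gamma\Delta)$.

Let $B=\{z\le\sqrt n\,|W_1|/\varsigma\le z+2\}$. The Gaussian bounds $\PP(|Z|\ge z)\ge e^{-z-z^2/2}$ and $\PP(|Z|\ge z+2)\le e^{-2}\PP(|Z|\ge z)$ give
\[
 -\log\PP_P(B)\le0.15+z+z^2/2+o(1).
\]

\medskip\noindent
\textit{Step 2: freezing the slow memory.} Define a law $\mathbb H$ as follows. Draw $(Y_t)_{t\le0}$ from $P$ conditioned on $B$, and put $y=(1-\gamma/\Delta)W_1$. Then generate $Y_1,\ldots,Y_{2n}$ with the kernel of $Q_y$. With this choice,
\[
 b_t-b_t^y=(\Delta-\gamma)(W_t-W_1).
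\]
Under $\mathbb H$, solving the linear recursion gives, for $t\ge1$,
\begin{equation}\label{eq:hybrid}
 Y_t=y+e_t+\sum_{l=1}^tr_{t-l}\,\xi'_l,\qquad|e_t|\le2(1-\Delta)^{t/L},
\end{equation}
where $\xi'_l=Y_l-b_l^y$, and $r$ is deterministic with $\|r\|_1=1/\Delta$. Since $\sum_{t\ge1}|e_t|=O(L)$, it follows that
\[
 |W_t-W_1|\le|W_1-y|+|M_t|+O(n^{-3/4}),
\]
where $M_t$ is a linear combination of the $\xi'_l$ whose coefficients have $\ell^2$ norm at most $\sqrt\lambda/\Delta$. Moreover, $|W_1-y|=\gamma|W_1|/\Delta$. Therefore $\EE_{\mathbb H}(b_t-b_t^y)^4=O(n^{-2})$, and
\[
 \sum_{t=1}^{2n}\EE_{\mathbb H}(b_t-b_t^y)^2\le4\gamma^2(z+2)^2\varsigma^2+4N+o(1)\le2c_2(z+2)^2+4c_2\ell+o(1).
\]

The Kullback--Leibler divergence of one step is at most its $\chi^2$ divergence, which equals $(b_t-b_t^y)^2/(1-b_t^2)$. The denominator is always at least $\gamma$, and it is at least $1/2$ when $|b_t|\le1/2$. By \eqref{eq:hybrid}, $\EE_{\mathbb H}b_t^2\to0$ uniformly over $\sqrt n\le t\le2n$. By the Cauchy--Schwarz inequality and the fourth-moment bound, the events $\{|b_t|>1/2\}$ contribute $o(1)$ in total. The chain rule gives, on $\cF_{2n}$,
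\[
 \KL(\mathbb H,\PP_P)\le0.15+z+\frac{z^2}2+4c_2(z+2)^2+8c_2\ell+o(1)\le\frac\ell6
\]
for large $n$. The last inequality holds for a universal $c_2$, since $\ell\ge\log10$.

\medskip\noindent
\textit{Step 3: the interval contains both means.} For any event $\Omega$, data processing gives $\mathbb H(\Omega)\log(1/\PP_P(\Omega))\le\KL(\mathbb H,\PP_P)+\log2$. Honesty at $P$ thus implies
\[
 \limsup_n\mathbb H(1/2\notin I_n)\le\frac16+\frac{\log2}{\log10}<0.47 .
\]
Given the past, couple the continuation under $\mathbb H$ with the stationary chain $Q_y$, using the same copying choices and the same fresh draws. They agree at time $t$ unless its line of copies reaches a nonpositive time. The laws of the observed block therefore differ by at most $n(1-\Delta)^{n/L}=o(1)$ in total variation, uniformly in the past. Honesty at $Q_y$ gives $\mathbb H((1+y)/2\notin I_n)\le0.1+o(1)$.

For large $n$, the interval thus contains both $1/2$ and $(1+y)/2$ with $\mathbb H$-probability at least $0.4$. In that case $|I_n|\ge|y|/2\ge z\varsigma/(4\sqrt n)$. By the same coupling, this lower bound on the length holds with probability at least $1/3$ under some $Q_y$. Finally,
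\[
 z\varsigma=\frac{c_2^{3/2}}{\sqrt2}\min\left\{\frac\ell{\sqrt{\gamma\Delta}},\ \frac{\sqrt\ell}\gamma\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Put $x=(1-\kappa)\sqrt{2\ell}$, which we may assume to be at least $1$. Take $\lambda=x/n$ and $y=\pm x/(\gamma\sqrt n)$. Let $P\in\cC_\gamma$ have conditional mean $b_t=\gamma y+(1-\gamma)W_t$, so that $\mu(P)=(1+y)/2$.

Let $\mathbb H$ draw the past from $P$, and then draw $Y_1,\ldots,Y_n$ as independent fair signs. Theorem~\ref{thm:AD} gives $\EE W_1^2\le y^2+\lambda/\gamma^2$. Under $\mathbb H$, the variable $W_t-(1-\lambda)^{t-1}W_1$ is centered, is independent of $W_1$, and has variance at most $\lambda$. Hence
\[
 \EE_{\mathbb H}\sum_{t=1}^nW_t^2\le\frac{\EE W_1^2}\lambda+n\lambda\le\frac{3x}{\gamma^2}.
\]
By the inequalities of Markov and Chebyshev, there is $A=A(\gamma,\kappa)$ such that, with $\mathbb H$-probability at least $1-\kappa/4$,
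\[
 \Bigl(\sum_{t=1}^nb_t^2\Bigr)^{1/2}\le x+A\sqrt x,\qquad\Bigl|\sum_{t=1}^nb_tY_t\Bigr|\le Ax .
\]
Hoeffding's inequality and a union bound show that $\max_{t\le n}|b_t|\to0$ in probability. Consequently, on $\cF_n$,
\[
 \log\frac{{\rm d}\PP_P}{{\rm d}\mathbb H}=\sum_{t=1}^n\log(1+b_tY_t)=\sum_{t=1}^nb_tY_t-\frac12\sum_{t=1}^nb_t^2+o_{\PP}(1).
\]
As $x^2/2=(1-\kappa)^2\ell$, this is at least $-(1-\kappa)\ell$ with probability at least $1-\kappa/4-o(1)$, once $\eta$ is small enough. The sample has law $\PP_\nu$ under $\mathbb H$, so
\[
 \limsup_n\PP_\nu(\mu(P)\notin I_n)\le\kappa/4+e^{(1-\kappa)\ell}\eta=\kappa/4+\eta^\kappa .
\]
Choose $\eta_0$ so that also $\eta_0^\kappa\le\kappa/4$, and apply this bound to both signs of $y$. The two corresponding means are at distance $x/(\gamma\sqrt n)$, which proves the theorem.
\end{proof}

\end{document}
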